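# Exact Learning Algorithms, Moving Targets, and Circuit Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harkins and Hitchcock [6] proved that an efficient exact learning algorithm for a circuit class $\mathcal C$, using equivalence and membership queries, implies $\mathrm{EXP}\not\subseteq\mathcal C$. Klivans, Kothari, and Oliveira [7] replaced their betting games with a direct diagonalization. We simplify the diagonalization to a single rule: answer the learner truthfully, but whenever it guesses the target, first flip a bit of the target that it has not seen. The argument does not distinguish the two kinds of query, cites no other result, and works up to the optimal number of queries.

## 1 Introduction

In Angluin's model of exact learning [1], a deterministic algorithm must identify an unknown Boolean function on $n$ variables. It may ask for the value at a chosen input (a membership query). It may also propose a hypothesis and receive either a confirmation or a counterexample (an equivalence query). Fortnow and Klivans discovered that such algorithms yield circuit lower bounds. In this section $\mathcal C$ is a class of polynomial-size circuits and the statements are informal.

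**Theorem 1.1.** (Fortnow and Klivans [3]) *If $\mathcal C$ is efficiently exactly learnable, then $\mathrm{EXP}^{\mathrm{NP}}\not\subseteq\mathcal C$.*

Our subject is the main theorem of Harkins and Hitchcock, which eliminates the oracle.

**Theorem 1.2.** (Harkins and Hitchcock [6]) *If $\mathcal C$ is exactly learnable in exponential time with at most $2^{n-2}$ queries, then $\mathrm{EXP}\not\subseteq\mathcal C$.*

They turn the learner into a betting game, estimate its winnings, and invoke the theorem of Buhrman et al. [2] that no exponential-time betting game succeeds on all of EXP.

The simplest earlier proof we know is that of Klivans, Kothari, and Oliveira [7], which allows any number of queries below $2^n$. (Oliveira [9] reports that Impagliazzo and Kabanets obtained their result independently.) In outline, an adversary builds a partial function while answering the learner.

(i) At a membership query, it returns the recorded value if there is one. Otherwise it records and returns a default value.

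(ii) At each hypothesis, whether queried or output, it takes an unassigned string, records the value opposite to the hypothesis there, and uses that string as the counterexample.

(iii) At the end, it extends the partial function to a total one.

One then checks that the total function agrees with both kinds of answer and differs from the learner's output.

Which of these steps are needed? If we keep a *total* target from the start, an ordinary truthful teacher already answers every membership query and refutes every hypothesis but one. Only that one hypothesis, the target itself, calls for diagonalization. Steps (i)–(iii) can therefore be replaced by one rule: *when the learner guesses the target, flip an unseen bit.* The correctness proof never examines how the teacher works. It uses only the fact that every answer other than "yes" is one labeled example.

**Theorem 1.3.** *If $\mathcal C$ is exactly learnable in exponential time with fewer than $2^n$ queries, then this rule defines a language in $\mathrm{EXP}$ that lies outside $\mathcal C$.*

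Simulating the learner directly, and counting queries to find an unseen string, are ideas of [7]. Waiting for a correct guess before changing the target goes back to Gold's work on identification in the limit [4]. Our contribution is to combine them, which removes the partial function, its completion, and the cases by query type. The proof in [7] is already short, so the saving is modest, and we claim no new lower bound.

Section 2 fixes the definitions, and Section 3 contains the entire proof of the lower bound. Section 4 is independent of Section 3. It gives a condensed proof of the intermediate betting-game theorem of [6], so that this result is covered as well.

## 2 Preliminaries

Let $\Sigma=\{0,1\}$. We identify sets with their characteristic functions and write $L_{=n}=L\cap\Sigma^n$. Strings of equal length are ordered lexicographically. As usual, $\mathrm E=\mathrm{DTIME}(2^{O(n)})$ and $\mathrm{EXP}=\mathrm{DTIME}(2^{n^{O(1)}})$. Time bounds are assumed constructible.

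### 2.1 Betting Games

This definition is used only in Section 4.

**Definition 2.1.** ([2]) A *betting game* starts with finite capital and plays against a language $L$. In each round it selects a string $x$ not selected before, predicts $L(x)$, and wagers an amount between zero and its capital. It is then shown $L(x)$ and wins or loses the wager. It *succeeds* on $L$ if its capital is unbounded. It *runs in time $t(n)$* if, for every $L$, all its selections of length $n$ are made within $t(n)$ steps.

In the notation of [6], a wager $w$ from capital $V>0$ is a stake of $(V+w)/(2V)$ on the predicted bit.

### 2.2 Exact Learning

A *concept* is a function $f:\Sigma^n\to\Sigma$, and an *example* of $f$ is a pair $(x,f(x))$. A *learner* $\mathcal A$ is a deterministic algorithm that is given $n$ and asks queries.

**Definition 2.2.** A *run of $\mathcal A$ on $f$* is any computation in which the queries are answered as follows.

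- A *membership query* names a string $x\in\Sigma^n$ and receives the example $(x,f(x))$.
- An *equivalence query* proposes a concept $h$, the hypothesis. It receives "yes" if $h=f$, and otherwise some example $(x,f(x))$ with $h(x)\ne f(x)$.

**Definition 2.3.** $\mathcal A$ *learns $f$ in time $T$ with $q$ queries* if every run on $f$ reaches "yes" within $T$ steps and after at most $q$ examples. It learns a family $\{\mathcal C_n\}_{n\ge0}$ of sets of concepts if, for each $n$, it learns every $f\in\mathcal C_n$ within the given bounds.

The successful query is not counted. Thus the definition also covers learners that output their final hypothesis, since they can propose it instead. Hypotheses need not belong to $\mathcal C_n$. As is implicit in [6], a hypothesis can be evaluated at a string in time $O(T)$. In Section 3, time polynomial in $T$ and $2^n$ would suffice.

We always have $q<2^n$. We may therefore *clock* the learner: it halts upon "yes", after $T$ steps, at a malformed query, or on receiving its $2^n$-th example. The clocked learner still learns $\mathcal C_n$, and it asks at most $2^n$ queries on any target.

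## 3 Exact Learning and Moving Targets

**Theorem 3.1.** *Suppose that $\mathcal A$ learns $\{\mathcal C_n\}$ in time $T(n)$ with fewer than $2^n$ queries. Then there is a language $L$, decidable in time $(2^nT(n))^{O(1)}$, such that $L_{=n}\notin\mathcal C_n$ for every $n$.*

*Proof.* Fix $n$ and start with the all-zero concept $f$. Run $\mathcal A$, answering truthfully for the current $f$, with one intervention:

> Whenever $\mathcal A$ proposes $f$ itself, flip $f$ at a string that has not yet occurred in an example, and then answer.

Such a string exists, because $\mathcal A$ has received fewer than $2^n$ examples whenever it asks a query. A flip leaves all earlier examples correct, so the whole computation is a run on the final $f$. By the rule, this run never reaches "yes". Hence the final $f$ is not in $\mathcal C_n$, and we let it be $L_{=n}$.

To compute $L_{=n}$, store $f$ as a truth table and make every choice by searching for the least suitable string. There are at most $2^n$ queries, and each is handled in time $(2^nT(n))^{O(1)}$. ∎

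The lower bounds of [6], including the variants for E and for time $2^{n^{O(1)}}$, follow at once. Put
$$X=\{L\mid L_{=n}\in\mathcal C_n\text{ for infinitely many }n\}.$$

**Corollary 3.2.** *If $\{\mathcal C_n\}$ is learnable in time $2^{n^{O(1)}}$ with fewer than $2^n$ queries, then $\mathrm{EXP}\not\subseteq X$. If the time is $2^{O(n)}$, then $\mathrm E\not\subseteq X$.*

**Corollary 3.3.** *Let $\mathcal C$ be any class of languages, such as $\mathrm{P/poly}$ or a subclass of it. Suppose that one algorithm, with a fixed time bound $2^{n^{O(1)}}$ and fewer than $2^n$ queries, learns $L_{=n}$ at infinitely many $n$ for each $L\in\mathcal C$. Then $\mathrm{EXP}\not\subseteq\mathcal C$. If the time is $2^{O(n)}$, then $\mathrm E\not\subseteq\mathcal C$.*

*Proof.* Let $\mathcal C_n$ consist of the concepts on $\Sigma^n$ that the algorithm learns within these bounds. Then $\mathcal C\subseteq X$, and Corollary 3.2 applies. ∎

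This proves Theorems 1.2 and 1.3. The query bound cannot be relaxed, since $2^n$ membership queries suffice to learn every concept.

We remark that the same rule also gives the finer conclusion of [7], that $L$ can be decided in time polynomial in $n$ and $T(n)$. Put $q=\min\{T(n),2^n-1\}$, stop the learner at its $(q+1)$-st example, and let $D$ be the first $q+1$ strings of $\Sigma^n$. Keep $f$ zero outside $D$, and flip an unseen string of $D$ whenever a hypothesis agrees with $f$ on $D$. A counterexample can then always be found in $D$, so the proof goes through with a table of size $q+1$.

## 4 Exact Learning and Betting Games

A truthful teacher also gives a short route to Theorem 3.1 of [6]. The accounts, the wager size, and the final estimate below are those of [6]. We streamline their game by betting in the same way on every string the teacher reads. Turning a query learner into a predictor goes back to Littlestone [8], and predictors that choose their own order were compared with query learners by Goldman and Sloan [5].

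**Theorem 4.1.** (Harkins and Hitchcock [6]) *Let $c>0$. If $\mathcal A$ learns $\{\mathcal C_n\}$ in time $2^{cn}$ with at most $2^{n-2}$ queries, then some $O(2^{(c+2)n})$-time betting game succeeds on every language in $X$.*

*Proof.* Split an initial capital of $2$ into accounts, with $2^{-n}$ in account $n$. Against a language $L$, the game runs $\mathcal A$ for $n=0,1,2,\ldots$ and acts as the teacher for $L_{=n}$. It answers a membership query by looking up the string. It answers a hypothesis by looking up the strings of $\Sigma^n$ in order until it finds a counterexample, and says "yes" if there is none.

The first lookup of each string is a bet. The game wagers half the balance of account $n$ on the value predicted by the latest hypothesis (on $0$ if there is none yet), and stores the revealed value for later lookups. When $\mathcal A$ halts, any remaining strings of length $n$ receive zero wagers.

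Suppose $L_{=n}\in\mathcal C_n$. A query answered by an example loses at most one bet. The query answered by "yes" loses none and looks up every string. So there are $2^n$ bets, of which at most $2^{n-2}$ are lost, and account $n$ finishes with at least
$$2^{-n}\left(\frac32\right)^{3\cdot2^{n-2}}\left(\frac12\right)^{2^{n-2}}=2^{-n}\left(\frac{27}{16}\right)^{2^{n-2}}.$$
This tends to infinity and no account is ever negative, so the game succeeds on every $L\in X$.

For any $L$, length $n$ involves at most $2^n$ queries, each handled in time $O(2^n2^{cn})$. It also involves $2^n$ bets, each requiring a constant number of additions and shifts on $O(2^n)$-bit numbers. Summing over the lengths up to $n$ gives time $O(2^{(c+2)n})$. ∎
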